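\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Restarted Smoothing Accelerated Proximal Gradient Method with Sharp Rates
and Pareto Optimal Limit for Nonsmooth Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a restarted smoothing accelerated proximal gradient method (RSAPGM) for nonsmooth convex multiobjective optimization. For this problem, Huang stated the merit function rate $o(\ln^\sigma k/k)$ with $\sigma>1/2$, and convergence to a weakly Pareto optimal point. We obtain $\sigma=0$ along all iterations. Along a set of iterations of logarithmic density one, we obtain $\sigma=-1/2$ in Hilbert space and $\sigma=-1$ in $\R^n$. A lower bound for all deterministic methods shows that the exponents $0$ and $-1/2$ are optimal in Hilbert space. Unless the starting point is already weakly Pareto optimal, the same rates hold for a stronger merit function that vanishes only at Pareto optimal points, and the limit is a properly Pareto optimal point that improves every objective. In $\R^n$ the iterates have finite length, and no problem constant has to be known.
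\end{abstract}

\section{Introduction}

In multiobjective optimization several criteria are minimized together. A point is Pareto optimal if no criterion can be lowered without raising another. It is weakly Pareto optimal if the criteria cannot all be lowered at once. Descent methods are usually analyzed for the weak notion, although a weakly Pareto optimal point can be arbitrarily poor in all criteria but one.

We study the problem
\begin{equation}\label{P}
\min_{x\in\HH}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,
\end{equation}
where $\HH$ is $\R^n$ or, more generally, a real Hilbert space. Each $f_i:\HH\to\R$ is convex, possibly nonsmooth, and accessed through a smoothing function. Each $g_i:\HH\to\R\cup\{+\infty\}$ is proper, closed and convex.

For smooth $f_i$, the line of work that began with multiobjective steepest descent \cite{FS} led to the accelerated method of Tanabe, Fukuda and Yamashita \cite{TFY}. It has rate $O(1/k^2)$ for the merit function $u_0$ of \cite{TFYm}, which measures weak Pareto optimality.

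For one nonsmooth objective, smoothing gives the rate $O(1/k)$ \cite{Nes,BT,TFC}. Bian and Wu \cite{BW} obtained convergent iterates together with the rate $o(\ln^\sigma k/k)$, $\sigma\in(1/2,1]$. Huang \cite{H} combined their scheme with \cite{TFY} into a method called SAPGM. The main results stated in \cite{H} are that
\begin{equation}\label{old}
u_0(x^k)=o(\ln^\sigma k/k),\qquad \sigma\in(1/2,1],
\end{equation}
and that $x^k$ tends to a weakly Pareto optimal point. A variant with nonmonotone backtracking appears in \cite{H2}.

Rates beyond $O(1/k)$ are known under additional structure. For one objective with an explicit bilinear saddle representation and a dual proximal map, Tran-Dinh and Zhu \cite{TZ} proved $\liminf_k k\sqrt{\ln k}\,[F(x^k)-\min F]=0$. For monotone Lipschitz equations, the rate $o(1/k)$ is obtained in \cite{BCN}. A general smoothing function provides neither structure. Homotopy and restart schemes \cite{XYLY,RG,ACN,WG} do work with smoothing functions, but their faster rates rest on growth conditions.

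We need no saddle representation and no growth condition. Under the hypotheses of \cite{H}, our method has the following properties, where $k$ counts all oracle calls.
\begin{enumerate}
\item We have $u_0(x^k)=o(1/k)$. The sum $\sum_k k^{p-1}u_0(x^k)^p$ has a bound independent of $n$ and $m$ for each $p>2$, and it is finite in $\R^n$ for each $p>1$. On a set of logarithmic density one, the rate is $o(1/(k\sqrt{\ln k}))$ in Hilbert space and $o(1/(k\ln k))$ in $\R^n$ (Theorem \ref{main}).
\item If $x^0$ is not weakly Pareto optimal, these rates also hold for a merit function of Pareto optimality. The limit is then properly Pareto optimal and better than $x^0$ in every objective. In $\R^n$ the iterates have finite length (Theorems \ref{main} and \ref{seq}).
\item In Hilbert space, no deterministic method improves the rate $o(1/k)$, the power $1/2$ of the logarithm, or the threshold $2$ for $p$ (Corollary \ref{sharp}).
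\end{enumerate}
To our knowledge, the rates in item 1 are new for general smoothing functions even when $m=1$. They concern a new algorithm, not SAPGM itself.

The main idea is to tie the smoothing parameter to the length of the next proximal step, which we find by backtracking. The resulting steps are square summable, and the error is controlled by the steps still to come. Several ingredients are borrowed. The inner iteration is of Auslender--Teboulle type \cite{AT}. The acceptance test resembles the large-step condition of \cite{MS}. Sharing work among accuracy levels follows the spirit of \cite{RG,ACN}. Our scalarization is an achievement function in the sense of \cite{Wie}. That finite length improves rates in finite dimension was observed for gradient flows in \cite{SW}. The lower bound adapts the chain constructions of \cite{Nem}. Our proofs use no result of \cite{H}.

Section 2 fixes notation and Section 3 describes the method. Section 4 proves the rates and the convergence of the iterates. Section 5 treats the subproblem and unknown constants, and Section 6 gives the lower bounds.

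\section{Preliminary Results}

Inequalities between vectors are componentwise. We write $\Delta^m$ for the standard simplex, $\mathbf 1=(1,\dots,1)$ and $\dom F=\bigcap_i\dom g_i$.

\begin{definition}\label{smooth}
Let $\kappa,L>0$. We call $\tilde f$ a $(\kappa,L)$-smoothing function of $f$ if, for every $\mu>0$, the function $\tilde f(\cdot,\mu)$ is convex and differentiable, its gradient is $L/\mu$-Lipschitz, and $|\tilde f(\cdot,\mu)-f|\le\kappa\mu$.
\end{definition}

These conditions follow from the definition used in \cite{H}, which is based on \cite{Chen}. Throughout, each $f_i$ has a $(\kappa,L)$-smoothing function $\tilde f_i$, and
\[
K:=\sqrt{\kappa L},\qquad \tilde F_i(\cdot,\mu):=\tilde f_i(\cdot,\mu)+g_i.
\]
An \emph{oracle call} at $(y,\mu)$ returns $f_i(y)$, $\tilde f_i(y,\mu)$ and $\nabla\tilde f_i(y,\mu)$ for all $i$.

For $x\in\dom F$ we use two merit functions:
\[
u_0(x):=\sup_{z\in\dom F}\min_i\,[F_i(x)-F_i(z)],\qquad
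u_P(x):=\sup_{z:\,F(z)\le F(x)}\ \sum_{i=1}^m[F_i(x)-F_i(z)].
\]
The first vanishes exactly at weakly Pareto optimal points \cite{TFYm}. The second is the value of Benson's test problem \cite{Ben} and vanishes exactly at Pareto optimal points. We have $0\le m\,u_0\le u_P$, and there is no converse bound. For $F(x)=(|x_1|,|x_2|)$, for instance, $u_0=\min\{|x_1|,|x_2|\}$ and $u_P=|x_1|+|x_2|$.

A minimizer of $\langle\lambda,F\rangle$ with $\lambda>0$ is \emph{properly} Pareto optimal, that is, Pareto optimal with bounded trade-offs \cite{Geo}.

A set $\mathcal K\subset\mathbb N$ has logarithmic density one if $\sum_{k\le N,\,k\notin\mathcal K}1/k=o(\ln N)$. We say that an asymptotic relation holds \emph{for almost all $k$} if it holds as $k\to\infty$ within such a set.

A sequence $(c^j)$ is \emph{self-contracted} if $\|c^{i+1}-c^j\|\le\|c^i-c^j\|$ whenever $i<j$.

\begin{lemma}[\cite{DDDL}]\label{sc}
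There is a constant $C_n$, depending only on $n$, such that every finite or infinite self-contracted sequence in $\R^n$ satisfies $\sum_j\|c^{j+1}-c^j\|\le C_n\operatorname{diam}\{c^j\}$.
\end{lemma}

\section{The Restarted Smoothing Accelerated Proximal Gradient Method for Nonsmooth Multiobjective Optimization}

The subproblem in \cite{TFY,H} maximizes over weights in $\Delta^m$, and an optimal weight can vanish. We enlarge the set of weights to prevent this. Put
\[
\Gamma:=\Big\{\gamma\in\R^m_+:\ \sum_i\gamma_i\le1\le\sum_i\sqrt{\gamma_i}\Big\},\qquad
\Lambda:=\tfrac12(\Delta^m+\Gamma),\qquad
\Psi(h):=\max_{\lambda\in\Lambda}\langle\lambda,h\rangle .
\]
Both sets are compact and convex and contain $\Delta^m$. On $\Lambda$ we have $1/2\le\sum_i\lambda_i\le1$. Hence $\Psi$ is convex and nondecreasing, and $\Psi(h+t\mathbf 1)\le\Psi(h)+t$ for $t\ge0$.

\begin{lemma}\label{psi}
If $\max_ih_i\ge0$, then $\Psi(h)=\max_ih_i$. If $h<0$ and $H:=(\sum_i1/|h_i|)^{-1}$, then $\Psi(h)=\frac12(\max_ih_i-H)$, and the only maximizer of $\langle\cdot,h\rangle$ on $\Gamma$ is $\gamma_i=H^2/h_i^2$. In this second case every maximizer on $\Lambda$ is strictly positive.
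\end{lemma}

\begin{proof}
In the first case $\langle\lambda,h\rangle\le\max_ih_i$ on $\Lambda$, with equality at a unit vector. In the second case the Cauchy--Schwarz inequality gives, for $\gamma\in\Gamma$,
\[
1\le\Big(\sum_i\sqrt{\gamma_i}\Big)^2\le H^{-1}\sum_i\gamma_i|h_i| .
\]
Equality holds throughout exactly when $\sqrt{\gamma_i}=H/|h_i|$, and this vector lies in $\Gamma$. Finally, $\frac12(\lambda'+\gamma)$ is a maximizer on $\Lambda$ exactly when $\lambda'$ and $\gamma$ are maximizers on $\Delta^m$ and $\Gamma$.
\end{proof}

Fix $x^0\in\dom F$. For $z\in\dom F$ and $y\in\HH$ define
\begin{gather*}
\Phi(z):=\Psi\big(F(z)-F(x^0)\big),\qquad
\Phi_\mu(z):=\Psi\big(\tilde F(z,\mu)-F(x^0)\big),\qquad
M_\mu(z;y):=\Psi\big(h(z;y,\mu)\big),\\
h_i(z;y,\mu):=\tilde f_i(y,\mu)+\langle\nabla\tilde f_i(y,\mu),z-y\rangle+g_i(z)-F_i(x^0).
\end{gather*}
Outside $\dom F$ the three functions are $+\infty$. Since $\Lambda$ contains the unit vectors, each is a supremum over $\Lambda$ of closed convex functions of $z$ (with $0\cdot\infty=0$). So each is closed and convex. Definition \ref{smooth} and the properties of $\Psi$ give
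\begin{equation}\label{model}
|\Phi_\mu(z)-\Phi(z)|\le\kappa\mu,\qquad
M_\mu(z;y)\le\Phi_\mu(z)\le M_\mu(z;y)+\frac{L}{2\mu}\|z-y\|^2 .
\end{equation}
By Lemma \ref{psi},
\begin{equation}\label{sign}
\Phi(z)\le0\iff F(z)\le F(x^0),\qquad \Phi(z)<0\iff F(z)<F(x^0).
\end{equation}

\begin{assumption}\label{A}
With $\mathcal L(x):=\{z:F(z)\le F(x)\}$, we have
\[
R:=\sup_{x\in\mathcal L(x^0)}\dist^2\big(x^0,\mathcal L(x)\big)<\infty .
\]
\end{assumption}

This assumption is in force from now on. It follows, with no larger $R$, from Assumption 3.1 of \cite{H}, read for $F$ as in \cite{TFY}. Indeed, $\mathcal L(x)$ contains $F^{-1}(F(x'))$ whenever $F(x')\le F(x)$.

The inner routine computes an approximate proximal step from a center $c$. It is tuned to a step of length $r$ and uses $N$ oracle calls.

\begin{algorithm}[ht]
\caption{The trial step $T(c,r,N)$}\label{inner}
\begin{algorithmic}[1]
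\STATE Set $\mu=\dfrac{2Kr}{\kappa N}$, $\tau=\dfrac{18K}{rN}$, $a_l=\dfrac{l\mu}{2L}$, $A_l=\dfrac{l(l+1)\mu}{4L}$ and $w^0=v^0=c$.
\FOR{$l=1,\dots,N$}
\STATE $y^l=(A_{l-1}w^{l-1}+a_lv^{l-1})/A_l$
\STATE $v^l=\argmin_z\big\{a_l\big[M_\mu(z;y^l)+\frac\tau2\|z-c\|^2\big]+\frac{1+\tau A_{l-1}}2\|z-v^{l-1}\|^2\big\}$
\STATE $w^l=(A_{l-1}w^{l-1}+a_lv^l)/A_l$
\ENDFOR
\RETURN $w^N$
\end{algorithmic}
\end{algorithm}

The outer loop halves $r$ until the trial step has length at least $r$. For any $\rho>0$ and integers $j\ge1$, $t\ge0$, let
\[
r_t:=2^{-t}\rho,\qquad
\omega_{j,t}:=\sum_{\nu\in\{0,1/2,1\}}\frac1{(4+|t-\nu\log_2j|)^2},\qquad
N_{j,t}:=\lceil2^j\omega_{j,t}\rceil .
\]
Thus round $j$ gives its largest budgets to radii near $\rho$, $\rho/\sqrt j$ and $\rho/j$. These three scales will produce the exponents $0$, $-1/2$ and $-1$.

\begin{algorithm}[ht]
\caption{RSAPGM}\label{outer}
\begin{algorithmic}[1]
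\STATE Choose $x^0\in\dom F$ and $\rho>0$. Set $c^1=x^0$ and $x=x^0$.
\FOR{$j=1,2,\dots$}
\STATE Compute $q^{j,t}=T(c^j,r_t,N_{j,t})$ for $t=0,1,\dots$, until $\|q^{j,t}-c^j\|\ge r_t$ or $t=j^2$.
\STATE Let $t_j$ be the last index and set $q^j=q^{j,t_j}$.
\STATE If $\|q^j-c^j\|\ge r_{t_j}$, set $c^{j+1}=q^j$. Otherwise set $c^{j+1}=c^j$.
\STATE If $\Phi(q^j)<\Phi(x)$, set $x=q^j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $x^k$ for the value of $x$ after $k$ oracle calls, \emph{including those in rejected trials}. At most one subproblem is solved per call, so $k$ is comparable with the counter in \eqref{old}.

\section{The convergence rate analysis of RSAPGM}

\subsection{Basic Estimates}

We first reduce both merit functions to the gap $E(x):=\Phi(x)-\inf\Phi$.

\begin{lemma}\label{merit}
\emph{(i)} $\Phi$ has a minimizer $x^*$ with $\|x^*-x^0\|^2\le R$.

\emph{(ii)} $u_0\le2E$ on $\dom F$.

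\emph{(iii)} Suppose that $x^0$ is not weakly Pareto optimal. Then there is a vector $\lambda^*>0$ such that $u_P\le E/\min_i\lambda_i^*$ on $\dom F$. Every minimizer $\bar x$ of $\Phi$ minimizes $\langle\lambda^*,F\rangle$ and satisfies $F(\bar x)<F(x^0)$.
\end{lemma}

\begin{proof}
(i) We have $\Phi(x^0)=0$. If $\Phi(x)\le0$, then $x\in\mathcal L(x^0)$ by \eqref{sign}. The projection $z$ of $x^0$ onto $\mathcal L(x)$ then satisfies $\Phi(z)\le\Phi(x)$ and $\|z-x^0\|^2\le R$. So it suffices to minimize over this ball, where the closed convex function $\Phi$ attains its minimum.

(ii) The set $\{F(z)-F(x^0):z\in\dom F\}+\R^m_+$ is convex, and the infimum of $\Psi$ on it is $\min\Phi$. Since $\Lambda$ is compact and convex, Sion's minimax theorem gives $\lambda^*\in\Lambda$ with
\begin{equation}\label{mult}
\min\Phi\le\langle\lambda^*,F(z)-F(x^0)\rangle\le\Phi(z)\qquad(z\in\dom F).
\end{equation}
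Hence $\langle\lambda^*,F(x)-F(z)\rangle\le E(x)$ for $x,z\in\dom F$. Now use $\sum_i\lambda_i^*\ge1/2$.

(iii) By \eqref{sign}, $\min\Phi<0$ and $F(\bar x)<F(x^0)$. At $z=\bar x$ both inequalities in \eqref{mult} are equalities. The first shows that $\bar x$ minimizes $\langle\lambda^*,F\rangle$. The second and Lemma \ref{psi} show that $\lambda^*>0$. If $F(z)\le F(x)$, then
\[
\min_i\lambda_i^*\cdot\sum_i[F_i(x)-F_i(z)]\le\langle\lambda^*,F(x)-F(z)\rangle\le E(x).\qedhere
\]
\end{proof}

The next proposition shows that a sufficiently long trial step satisfies a Fej\'er inequality with no error term, despite the smoothing and the finite number of inner iterations.

\begin{proposition}\label{trial}
Let $c\in\dom F$ and $w=T(c,r,N)$.

\emph{(i)} For every $z\in\dom F$,
\[
\Phi(w)\le\Phi(z)+\frac{Kr}N\Big(4+9\,\frac{\|z-c\|^2}{r^2}\Big).
\]

\emph{(ii)} If $\|w-c\|\ge r$, then $\Phi(w)<\Phi(c)$, and every $z$ with $\Phi(z)\le\Phi(w)$ satisfies
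\[
\|w-z\|^2+\tfrac18\|w-c\|^2\le\|c-z\|^2 .
\]
\end{proposition}

\begin{proof}
The parameters satisfy
\[
A_l=A_{l-1}+a_l,\qquad \frac L\mu a_l^2\le A_l,\qquad
\tau A_N=\frac{9(N+1)}N\ge9,\qquad \kappa\mu=\frac{2Kr}N=\frac{\tau r^2}9 .
\]
Put $P=\Phi_\mu+\frac\tau2\|\cdot-c\|^2$ and $Q_l=M_\mu(\cdot\,;y^l)+\frac\tau2\|\cdot-c\|^2$, so that $Q_l\le P$. Note that $w^l-y^l=\frac{a_l}{A_l}(v^l-v^{l-1})$. We use in turn \eqref{model}, the convexity of $Q_l$, and the $(1+\tau A_l)$-strong convexity of the subproblem. For $z\in\dom F$ this gives
\begin{align*}
A_lP(w^l)&\le A_lQ_l(w^l)+\tfrac12\|v^l-v^{l-1}\|^2\\
&\le A_{l-1}P(w^{l-1})+a_lQ_l(v^l)+\tfrac{1+\tau A_{l-1}}2\|v^l-v^{l-1}\|^2\\
&\le A_{l-1}P(w^{l-1})+a_lP(z)+\tfrac{1+\tau A_{l-1}}2\|z-v^{l-1}\|^2-\tfrac{1+\tau A_l}2\|z-v^l\|^2 .
\end{align*}
Summation yields
\begin{equation}\label{energy}
2A_l\,[P(w^l)-P(z)]+(1+\tau A_l)\|v^l-z\|^2\le\|c-z\|^2\qquad(1\le l\le N).
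\end{equation}
Let $\hat z$ minimize $P$ and put $d=\|w-c\|$. Strong convexity of $P$ and \eqref{energy} give
\[
\frac\tau2\|w-\hat z\|^2\le P(w)-P(\hat z)\le\frac\tau{18}\|c-\hat z\|^2 .
\]
Thus $\|w-\hat z\|\le\frac13\|c-\hat z\|$, so $\|c-\hat z\|\le\frac32d$ and $P(w)-P(\hat z)\le\tau d^2/8$. In other words,
\begin{equation}\label{slack}
\Phi_\mu(w)+\tfrac38\tau d^2\le P(\hat z).
\end{equation}
Since $P(\hat z)\le P(z)$, we get $\Phi(w)\le\Phi(z)+2\kappa\mu+\frac\tau2\|z-c\|^2$. This is (i).

For (ii), insert $P(w^l)\ge P(\hat z)$ and the definition of $P(z)$ into \eqref{energy}, and divide by $1+\tau A_l$:
\[
\|v^l-z\|^2+\frac{2A_l}{1+\tau A_l}\,[P(\hat z)-\Phi_\mu(z)]\le\|c-z\|^2 .
\]
As $w=\sum_l(a_l/A_N)v^l$, averaging gives
\begin{equation}\label{avg}
\|w-z\|^2+\theta\,[P(\hat z)-\Phi_\mu(z)]\le\|c-z\|^2,\qquad
\theta:=\sum_{l=1}^N\frac{2a_lA_l}{A_N(1+\tau A_l)} .
\end{equation}
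Clearly $\theta\le2/\tau$. From $2a_lA_l\ge A_l^2-A_{l-1}^2$ we also get $\theta\ge A_N/(1+\tau A_N)\ge9/(10\tau)$.

Now let $d\ge r$ and $\Phi(z)\le\Phi(w)$. By \eqref{slack} and \eqref{model},
\[
P(\hat z)-\Phi_\mu(z)\ge\tfrac38\tau d^2-2\kappa\mu\ge\tfrac{11}{72}\tau d^2>0 .
\]
This is impossible for $z=c$, because $P(\hat z)\le P(c)=\Phi_\mu(c)$. Hence $\Phi(w)<\Phi(c)$. The Fej\'er inequality follows from \eqref{avg}, since $\frac9{10}\cdot\frac{11}{72}>\frac18$.
\end{proof}

Write $\delta_j:=\|c^{j+1}-c^j\|$. The two cases in step 5 of Algorithm \ref{outer} give
\begin{equation}\label{near}
\|q^j-c^{j+1}\|\le\rho2^{-j^2},\qquad r_{t_j}\le\delta_j+\rho2^{-j^2}.
\end{equation}

\begin{lemma}\label{centers}
\emph{(i)} For every minimizer $z$ of $\Phi$, we have $\|c^{j+1}-z\|^2+\delta_j^2/8\le\|c^j-z\|^2$. In particular, $\sum_j\delta_j^2\le8R$.

\emph{(ii)} The sequence $(c^j)$ is self-contracted. If $\HH=\R^n$, then $\sum_j\delta_j\le2C_n\sqrt R$.

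\emph{(iii)} If $k\ge2^{j+3}$, then $E(x^k)\le E(q^j)$.
\end{lemma}

\begin{proof}
Part (i) follows from Proposition \ref{trial}(ii) and Lemma \ref{merit}(i).

The same proposition shows that $\Phi(c^j)$ is nonincreasing. So for $i<j$ it applies to round $i$ with $z=c^j$, which gives self-contractedness. All centers lie within $\sqrt R$ of $x^*$, and Lemma \ref{sc} completes (ii).

For (iii), note that $\sum_t\omega_{j,t}\le6\sum_{i\ge4}i^{-2}\le2$. Round $j$, including the evaluation of $\Phi(q^j)$, therefore uses at most $2^{j+1}+j^2+2\le2^{j+2}$ calls. The first $j$ rounds and the evaluation of $F(x^0)$ use fewer than $2^{j+3}$.
\end{proof}

Next we show that $q^j$ is nearly optimal on every ball around $c^j$ whose radius is at least $r_{t_j}$. Define
\[
\psi_j(s):=\begin{cases}
s\displaystyle\min_{\nu\in\{0,1/2,1\}}\big(5+|\log_2(j^\nu s)|\big)^2,&0<s\le1,\\[2mm]
16s^2,&s>1.
\end{cases}
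\]

\begin{proposition}\label{round}
If $z\in\dom F$ and $\rho s\ge\max\{\|z-c^j\|,r_{t_j}\}$, then
\[
\Phi(q^j)\le\Phi(z)+183\,K\rho\,2^{-j}\psi_j(s).
\]
\end{proposition}

\begin{proof}
Put $\eta_t=Kr_t/(2^j\omega_{j,t})\ge Kr_t/N_{j,t}$. Since $\omega_{j,t+1}\ge\frac{16}{25}\omega_{j,t}$, we have $\eta_{t+1}\le\frac{25}{32}\eta_t$.

For $t<t_j$ the trial was rejected, so $\|q^{j,t}-c^j\|<2r_{t+1}$. Proposition \ref{trial}(i) with comparison point $q^{j,t}$ gives $\Phi(q^{j,t+1})\le\Phi(q^{j,t})+40\eta_{t+1}$. Summing the geometric series, we obtain $\Phi(q^j)\le\Phi(q^{j,t})+143\eta_t$ for all $t\le t_j$. One more application of Proposition \ref{trial}(i) yields
\begin{equation}\label{allscales}
\Phi(q^j)\le\Phi(z)+\eta_t\Big(147+9\,\frac{\|z-c^j\|^2}{r_t^2}\Big)\qquad(0\le t\le t_j,\ z\in\dom F).
\end{equation}
If $s>1$, take $t=0$ and use $\omega_{j,0}\ge1/16$. If $s\le1$, take $t=\lceil\log_2(1/s)\rceil$. Then $t\le t_j$ and $r_t\le\rho s<2r_t$. Moreover $1/\omega_{j,t}\le(5+|\log_2(j^\nu s)|)^2$ for each of the three values of $\nu$. In both cases \eqref{allscales} gives the claim.
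\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{A}, the iterates of RSAPGM satisfy the following.

\emph{(i)} $u_0(x^k)\le C\sqrt{\kappa L}\,(\rho+R/\rho)/k$ for all $k\ge16$, where $C$ is an absolute constant.

\emph{(ii)} $u_0(x^k)=o(1/k)$.

\emph{(iii)} For each $p>2$ there is $C'$, depending only on $p$ and $R/\rho^2$, such that
\begin{equation}\label{series}
\sum_{k\ge16}k^{p-1}u_0(x^k)^p\le C'\big(\rho\sqrt{\kappa L}\big)^p .
\end{equation}
Moreover, $u_0(x^k)=o\big(1/(k\sqrt{\ln k})\big)$ for almost all $k$.

\emph{(iv)} If $\HH=\R^n$, the series in \eqref{series} converges for each $p>1$, and $u_0(x^k)=o\big(1/(k\ln k)\big)$ for almost all $k$.

\emph{(v)} If $x^0$ is not weakly Pareto optimal, then \emph{(i)--(iv)} also hold for $u_P$, with $C$ and $C'$ depending in addition on $\min_i\lambda_i^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{merit}, it is enough to prove (i)--(iv) for $E$ in place of $u_0$. Let $I_j$ be the set of integers in $[2^{j+3},2^{j+4})$, and note that $\sum_{k\in I_j}1/k\le1$.

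(i) Taking $t=0$ and $z=x^*$ in \eqref{allscales} gives
\begin{equation}\label{basic}
E(q^j)\le16K\,2^{-j}(147\rho+9R/\rho).
\end{equation}
For $k\in I_j$ we have $E(x^k)\le E(q^j)$ and $2^{-j}<16/k$. This proves (i).

(ii) We compare each round with the next one. Put
\[
s_j:=\frac{\delta_j+\delta_{j+1}}\rho+2^{-j^2},\qquad
b_j:=\psi_j(s_j),\qquad B_j:=\sum_{l\ge0}2^{-l}b_{j+l}.
\]
Lemma \ref{centers} gives $\|s\|_{\ell^2}\le2\sqrt{8R}/\rho+1$, and $s\in\ell^1$ if $\HH=\R^n$. By \eqref{near}, Proposition \ref{round} applies with $z=q^{j+1}$ and $s=s_j$. Thus
\[
E(q^j)-E(q^{j+1})\le183K\rho\,2^{-j}b_j .
\]
Since $E(q^j)\to0$ by \eqref{basic}, summing from $j$ to infinity gives $E(q^j)\le183K\rho\,2^{-j}B_j$. Consequently,
\begin{equation}\label{key}
kE(x^k)\le3000\,K\rho\,B_j\qquad(k\in I_j).
\end{equation}
We have $s_j\to0$, and $b_j\le s_j(5+|\log_2s_j|)^2$ when $s_j\le1$. Hence $b_j\to0$ and $B_j\to0$, which proves (ii).

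(iii) and (iv). Let $\nu=1/2$ for (iii) and $\nu=1$ for (iv), so that $\sum_js_j^{1/\nu}<\infty$.

Fix $p>1/\nu$. If $s_j\le1$, then $b_j^p\le C_{p,\nu}\,s_j^{1/\nu}$. The other indices contribute at most $16^p\|s\|_{\ell^2}^{2p}$ to $\sum_jb_j^p$. Also $\|B\|_{\ell^p}\le2\|b\|_{\ell^p}$ by Minkowski's inequality. From \eqref{key} we obtain
\[
\sum_{k\ge16}k^{p-1}E(x^k)^p\le(6000K\rho)^p\Big(C_{p,\nu}\sum_js_j^{1/\nu}+16^p\|s\|_{\ell^2}^{2p}\Big).
\]
This proves both claims about the series.

For the remaining claims put $\zeta_j=j^\nu s_j$. Kronecker's lemma gives
\[
\frac1J\sum_{j\le J}\zeta_j^{1/\nu}=\frac1J\sum_{j\le J}j\,s_j^{1/\nu}\to0 .
\]
By Jensen's inequality, the Ces\`aro means of $\zeta_j^{1/4}$ and of $\zeta_j$ also tend to zero. For large $j$,
\[
\sqrt{j^\nu b_j}\le\sqrt{\zeta_j}\,(5+|\log_2\zeta_j|)\le C(\zeta_j^{1/4}+\zeta_j).
\]
Hence $\beta_J:=J^{-1}\sum_{j\le J}\sqrt{j^\nu b_j}\to0$. Since $\sqrt{j^\nu B_j}\le\sum_{l\ge0}2^{-l/2}\sqrt{(j+l)^\nu b_{j+l}}$, it follows that
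\[
\frac1J\sum_{j\le J}\sqrt{j^\nu B_j}\le\Big(\sup_{J'\ge J}\beta_{J'}\Big)\sum_{l\ge0}(1+l)2^{-l/2}\to0 .
\]
A nonnegative sequence whose Ces\`aro means tend to zero tends to zero along a set of natural density one (the Koopman--von Neumann lemma). So $j^\nu B_j\to0$ along such a set $\mathcal J$.

Let $\mathcal K=\bigcup_{j\in\mathcal J}I_j$. Only $o(\ln N)$ of the blocks $I_j$ that meet $[1,N]$ are omitted, so $\mathcal K$ has logarithmic density one. As $\ln k\le4j$ on $I_j$, inequality \eqref{key} gives $k(\ln k)^\nu E(x^k)\to0$ along $\mathcal K$.
\end{proof}

The method also exploits growth without knowing it. Up to the logarithm, the next rate is the one known for a single objective \cite{XYLY,RG}.

\begin{corollary}\label{growth}
Let $S=\argmin\Phi$ and $\alpha>1$. Suppose that $\dist(x,S)^\alpha\le C_0E(x)$ whenever $\|x-x^*\|\le\sqrt R+\rho$. Then
\[
u_0(x^k)=O\big((\ln^2k/k)^{\alpha/(\alpha-1)}\big).
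\]
The same holds for $u_P$ if $x^0$ is not weakly Pareto optimal. In particular, if the $F_i:\R^n\to\R$ are semialgebraic, the rate is $O(k^{-1-\varepsilon})$ for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
Put $\vartheta_j=(j^22^{-j})^{\alpha/(\alpha-1)}$ and $Y_j=\max\{1,E(q^j)/\vartheta_j\}$. Let $z$ be the projection of $c^{j+1}$ onto $S$. By \eqref{near} and the hypothesis, $\|z-c^{j+1}\|=O((Y_j\vartheta_j)^{1/\alpha})$. Lemma \ref{centers}(i) gives $\delta_{j+1}\le3\|z-c^{j+1}\|$.

So Proposition \ref{round} applies to round $j+1$ with $s=C_1(Y_j\vartheta_j)^{1/\alpha}$ for some constant $C_1\ge1$. For large $j$ we have $s\le1$ and $|\log_2s|=O(j)$. Hence
\[
E(q^{j+1})\le C_2\,j^22^{-j}(Y_j\vartheta_j)^{1/\alpha}=C_2\,\vartheta_jY_j^{1/\alpha}.
\]
Thus $Y_{j+1}\le C_3Y_j^{1/\alpha}$, and $(Y_j)$ is bounded. Lemmas \ref{centers}(iii) and \ref{merit} give the rate.

In the semialgebraic case, $E$ and $\dist(\cdot,S)$ are continuous semialgebraic functions with the same zeros. The hypothesis, for some $\alpha>1$, is then the \L ojasiewicz inequality on a compact ball \cite[Corollary 2.6.7]{BCR}.
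\end{proof}

\subsection{Sequential Convergence}

\begin{theorem}\label{seq}
We have $F(x^k)\le F(x^0)$ for all $k$, and $(x^k)$ converges weakly to a weakly Pareto optimal point $\bar x$. If $x^0$ is not weakly Pareto optimal, then $\bar x$ is properly Pareto optimal and $F(\bar x)<F(x^0)$. If $\HH=\R^n$, then
\[
\sum_k\|x^{k+1}-x^k\|\le2C_n\sqrt R+2\rho .
\]
\end{theorem}

\begin{proof}
The first claim follows from $\Phi(x^k)\le0$ and \eqref{sign}.

By \eqref{near}, \eqref{basic} and weak lower semicontinuity, every weak cluster point of $(c^j)$ minimizes $\Phi$. By Lemma \ref{centers}(i), $\|c^j-z\|$ converges for every minimizer $z$. Opial's lemma shows that $(c^j)$, and hence $(q^j)$, converges weakly to a minimizer.

Apart from repetitions, $(x^k)$ is a subsequence of $x^0,q^1,q^2,\dots$. If it changes infinitely often, it has the same weak limit. Otherwise it is eventually constant, and its final value is a minimizer because $E(x^k)\to0$. Lemma \ref{merit} gives the stated properties of $\bar x$.

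By \eqref{near}, the length of $x^0,q^1,q^2,\dots$ is at most $\sum_j\delta_j+2\rho\sum_j2^{-j^2}$. Passing to a subsequence does not increase the length, so Lemma \ref{centers}(ii) finishes the proof.
\end{proof}

\section{Computation of the subproblem and of the constants}

In this section $\HH=\R^n$.

\subsection{The dual subproblem}

As in \cite{TFY,H}, the analysis assumes exact subproblem solutions. Step 4 of Algorithm \ref{inner} minimizes $M_\mu(z;y^l)+\frac\ell2\|z-\hat v\|^2$, where
\[
\ell=\frac{1+\tau A_l}{a_l},\qquad \hat v=\frac{\tau a_lc+(1+\tau A_{l-1})v^{l-1}}{1+\tau A_l}.
\]
Let the $g_i$ be real valued, as in \cite{H}. Exchanging minimum and maximum gives the $m$-dimensional concave problem
\begin{gather*}
\max_{\lambda\in\Lambda}\ D(\lambda):=\langle\lambda,h(z(\lambda);y^l,\mu)\rangle+\frac\ell2\|z(\lambda)-\hat v\|^2,\\
z(\lambda):=\prox_{\frac1\ell\sum_i\lambda_ig_i}\Big(\hat v-\frac1\ell\sum_i\lambda_i\nabla\tilde f_i(y^l,\mu)\Big).
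\end{gather*}
We have $v^l=z(\lambda)$ for any maximizer $\lambda$, and $\nabla D(\lambda)=h(z(\lambda);y^l,\mu)$ by Danskin's theorem. This is the dual of \cite{TFY,H}, with a shifted center and with $\Lambda$ in place of $\Delta^m$. By Lemma \ref{psi}, a linear function is maximized over $\Lambda$ in $O(m)$ operations. A Frank--Wolfe step therefore has the same order of cost as in \cite{H}.

\subsection{Unknown smoothing constants}

Run RSAPGM with arbitrary positive guesses $\hat\kappa,\hat L$ in place of $\kappa,L$, and add two tests.
\begin{enumerate}
\item[(a)] If an inner step gives $\Phi_\mu(w^l)>M_\mu(w^l;y^l)+\frac{\hat L}{2\mu}\|w^l-y^l\|^2$, double $\hat L$ and start again from $x^0$.
\item[(b)] If the centers of the current run cease to be self-contracted, double $\hat\kappa$ and start again from $x^0$.
\end{enumerate}
Test (a) costs one more call per inner step. Test (b) stores $O(\ln k)$ points.

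\begin{proposition}
This variant starts again only finitely often. It satisfies parts \emph{(ii)} and \emph{(iv)} of Theorem \ref{main}, and their versions for $u_P$ in part \emph{(v)}. It also satisfies Theorem \ref{seq}, with some finite bound on the length.
\end{proposition}

\begin{proof}
Test (a) is never triggered once $\hat L\ge L$. The proof of Proposition \ref{trial} uses the Lipschitz constant only through the inequality tested in (a). So test (b) is never triggered once $\hat\kappa\ge\kappa$. Hence there is a last run, and its centers are self-contracted.

In that run put $\chi=\max\{1,\kappa/\hat\kappa\}$, so that $\kappa\mu\le\chi\tau r^2/9$. Inequalities \eqref{slack} and \eqref{avg} are unchanged. Propositions \ref{trial}(i) and \ref{round} hold with $K$ replaced by $\chi(\hat\kappa\hat L)^{1/2}$.

An accepted trial has $r\le\min\{\rho,\delta_j\}$. Also $P(\hat z)-\Phi_\mu(x^*)\ge-2\kappa\mu$ by \eqref{slack}. So \eqref{avg} and $\theta\le2/\tau$ give
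\[
\|c^{j+1}-x^*\|^2\le\|c^j-x^*\|^2+\chi\rho\,\delta_j .
\]
With $\Sigma_J=\sum_{j\le J}\delta_j$, Lemma \ref{sc} yields $\Sigma_J\le2C_n\sqrt{R+\chi\rho\,\Sigma_J}$. Therefore $\sum_j\delta_j<\infty$, and the centers converge.

Now \eqref{allscales} gives $E(q^j)\to0$. Round $j$ of the last run ends within $2^{j+j_0}$ calls in total, for a fixed $j_0$. These facts replace Lemma \ref{centers} in the proofs of Theorems \ref{main} and \ref{seq}, which apply after the blocks $I_j$ are shifted.
\end{proof}

\section{Worst-case test problems}

A \emph{deterministic method} starts at $x^0=0$. It chooses its output $x^k$ and its next query $(y^k,\mu_k)$ as arbitrary functions of the first $k$ oracle answers. SAPGM and RSAPGM are both of this form.

\begin{theorem}\label{lower}
Let $\HH=\ell^2$, $m\ge1$ and $\kappa,L>0$. Let $\xi\in\ell^2$ be positive and nonincreasing. For every deterministic method there is an instance of \eqref{P} with $g=0$, with $(\kappa,L)$-smoothing functions and with $R=\|\xi\|^2$, such that
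\[
u_0(x^k)\ge\frac{\sqrt{\kappa L}}2\,\frac{\xi_{k+1}}{\sqrt{k+1}}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
For an orthonormal sequence $(e_i)_{i\ge1}$ define
\[
\pi_1(x)=\langle e_1,x\rangle-\xi_1,\qquad
\pi_i(x)=\langle e_i,x\rangle-\frac{\xi_i}{\xi_{i-1}}\langle e_{i-1},x\rangle\quad(i\ge2).
\]
The linear part of $\pi:\HH\to\ell^2$ has norm at most $2$. Let all $m$ objectives equal $f=\frac K2\|\pi\|$, and put $\tilde f(x,\mu)=\sqrt{f(x)^2+\kappa^2\mu^2}$. This function is convex and within $\kappa\mu$ of $f$. Its gradient has Lipschitz constant at most $K^2/(\kappa\mu)=L/\mu$. The zero of $f$ nearest to the origin is $\sum_i\xi_ie_i$. Hence $u_0=f$ and $R=\|\xi\|^2$.

We choose the $e_i$ while the method runs. Once $x^k$ and $y^k$ are known, let $e_{k+1}$ be a unit vector orthogonal to $e_1,\dots,e_k$, to $x^0,\dots,x^k$ and to $y^0,\dots,y^k$. Then $\pi_i(y^k)=0$ for $i\ge k+2$, whatever the later choices are. So the answer at $(y^k,\mu_k)$ depends only on $e_1,\dots,e_{k+1}$, and the construction is consistent.

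Since $\langle e_{k+1},x^k\rangle=0$, telescoping gives $\sum_{i\le k+1}\pi_i(x^k)/\xi_i=-1$. By the Cauchy--Schwarz inequality, $1\le\|\pi(x^k)\|\sqrt{k+1}/\xi_{k+1}$.
\end{proof}

For a fixed $k$, the construction can be stopped at $\pi_{k+1}$, with $\xi_i=\sqrt{R/(k+1)}$. It then fits in $\R^n$ for $n\ge3k+3$ and gives $u_0(x^k)\ge\sqrt{\kappa LR}/(2k+2)$. This matches Theorem \ref{main}(i) with $\rho=\sqrt R$. The infinite construction shows that the finer rates are sharp as well.

\begin{corollary}\label{sharp}
Fix a deterministic method in $\ell^2$.

\emph{(i)} For every positive sequence $\varepsilon_k\to0$, some instance has $\limsup_k k\,u_0(x^k)/\varepsilon_k=\infty$.

\emph{(ii)} For every $\sigma<-1/2$, some instance has $u_0(x^k)\ge\frac K2\ln^\sigma(k+2)/(k+1)$ for all $k$.

\emph{(iii)} For every $0<p<2$, the series in \eqref{series} diverges on some instance.
\end{corollary}

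\begin{proof}
For (i), choose $k_1<k_2<\cdots$ with $\varepsilon_{k_l}\le4^{-l}$, and set $\xi_i^2=\sum_{l:\,k_l+1\ge i}4^{-l}/(k_l+1)$. Then $\|\xi\|^2=1/3$, and Theorem \ref{lower} gives $(k_l+1)u_0(x^{k_l})\ge K2^{-l-1}$. For (ii), take $\xi_i=i^{-1/2}\ln^\sigma(i+1)$. For (iii), use (ii) with $\sigma=-1/p$.
\end{proof}

\section{Conclusions}

We have determined the best exponent in the rate $o(\ln^\sigma k/k)$ for deterministic smoothing methods in Hilbert space. The rate can be guaranteed along all $k$ if and only if $\sigma\ge0$, and for almost all $k$ if and only if $\sigma\ge-1/2$. RSAPGM attains both thresholds, and in $\R^n$ it attains $\sigma=-1$ for almost all $k$. From any start that is not weakly Pareto optimal, its guarantees concern Pareto optimality rather than the weak notion.

Some questions remain. We do not know whether \eqref{series} can be achieved at $p=2$. We claim no optimality in a fixed dimension, where cutting-plane methods have linear rates that depend on $n$. The numerical constants have not been optimized, and the method has not been tested numerically.

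\end{document}
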